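# Nearly Tight Regret Bounds for Scheduling the Thermodynamic Variational Objective from First-Order Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with the Thermodynamic Variational Objective (TVO) requires a schedule of $d$ integration points, which can be tuned by a bandit that is rewarded with the increase in log evidence. Existing guarantees model this reward as a Gaussian process, and contain a power of $\log T$ that grows with $d$. We analyze the rewards that the TVO itself produces, to first order in the step size, when its gradient is estimated from $S\ge4$ self-normalized importance samples. We assume bounded rewards, one moment condition, unit Gaussian observation noise, and a horizon $T$ of at least a fixed power of $\log S$. For a reward that is constant in time, the minimax regret is $\sqrt{K\min(d,K)\,T}$ with $K=\log S\,\log^2T$, up to a factor $O(\sqrt{\log K})$. When $d\ge K$, or when the learner also chooses the number of points, it is $\Theta(\sqrt T\log S\log^2T)$. The lower bounds hold for models with one binary latent variable and one parameter. For drifting rewards with a known variation budget, we give bounds that match up to logarithmic factors.

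## 1 Introduction

Latent variable models are commonly trained by maximizing a lower bound on the log evidence. The Thermodynamic Variational Objective (TVO) [1] obtains such a bound as a left Riemann sum, and the quality of the learned model depends on the $d$ points of that sum. This *schedule* has been chosen by grid search [1], by moment spacing [2], and by a time-varying Gaussian process (GP) bandit [3].

In this work we ask how far the guarantee for the bandit approach can be improved. Nguyen et al. [3] treat the gain in log evidence as a black-box function of the schedule. Even without drift, their regret is controlled by an information gain bound of order $(\log T)^{d+1}$. They leave the adaptive choice of $d$ open.

Their analysis builds on Bogunovic et al. [4]. Its dependence on the drift rate has been sharpened in [5] and most recently by Mandl and Kekkonen [6], and lower bounds are given in [4, 7]. Nearly matching bounds are also known for kernel classes under a variation budget [8, 9, 10]. All of these results concern generic functions of $d$ variables. For the squared exponential kernel class, a power of $\log T$ that grows with $d$ is then unavoidable [11]. To our knowledge, neither an upper nor a lower bound was known for the rewards that the TVO actually generates.

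Our main contribution is a pair of such bounds, for the gain in log evidence to first order in the step size. Under the assumptions of §3, for $T$ at least a fixed power of $\log S$, and without drift, the minimax regret lies between constant multiples of
$$\sqrt{K\min(d,K)\,T}\quad\text{and}\quad\sqrt{K\min(d\log K,K)\,T},\qquad K=\log S\,\log^2T.$$
The cost of additional points therefore grows roughly like $\sqrt d$ and stops growing at $d\approx K$. Beyond that point the bounds match, and they still hold if $d$ is chosen afresh in every round. Our reward class and the GP model are different assumptions, so these bounds neither imply nor contradict the theorem in [3].

Both bounds come from one property of self-normalized importance sampling. For every model, the reward is a Riemann sum of a function of $\log\beta$ that is analytic in a strip of width of order $1/\log S$. Conversely, every sufficiently small, decaying function that is analytic in a strip of this order is approximately produced by a model with one binary latent variable.

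We recall the TVO gradient in §2 and define the bandit problem in §3. We present the algorithm and the main theorems in §4, including versions with drift and with finite step sizes, and describe the hard models in §5. Longer proofs are in the Appendix.

## 2 The TVO and Its Gradient Estimator

Consider a model $p_\theta(x,z)$ with inference network $q_\phi(z|x)$, and write $U=\log p_\theta(x,z)-\log q_\phi(z|x)$. A schedule is a vector $\boldsymbol\beta=(\beta_0,\dots,\beta_{d-1})$ with $0=\beta_0\le\dots\le\beta_{d-1}\le\beta_d:=1$. It defines the left Riemann sum
$$I_{\boldsymbol\beta}[h]:=\sum_{j=0}^{d-1}(\beta_{j+1}-\beta_j)\,h(\beta_j).$$
The TVO is this sum for the integrand $\beta\mapsto\mathbb E_{\pi_\beta}[U]$, where $\pi_\beta\propto q_\phi^{1-\beta}p_\theta^{\beta}$.

In practice one draws $z_1,\dots,z_S$ independently from $q_\phi(\cdot|x)$, with log weights $U_1,\dots,U_S$. Expectations under $\pi_\beta$ are replaced by the self-normalized averages
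$$\langle a\rangle_\beta:=\frac{\sum_\ell a_\ell e^{\beta U_\ell}}{\sum_\ell e^{\beta U_\ell}}.$$
Let $\mathrm{Cov}_\beta$ denote covariance under these weights, so that $\partial_\beta\langle a\rangle_\beta=\mathrm{Cov}_\beta(a,U)$. The covariance estimator of [1] for the gradient in $\theta$ is
$$\hat g(\boldsymbol\beta)=I_{\boldsymbol\beta}\Big[\langle\nabla_\theta\log p_\theta\rangle_\beta+\beta\,\mathrm{Cov}_\beta(\nabla_\theta\log p_\theta,U)\Big]=I_{\boldsymbol\beta}\Big[\partial_\beta\big(\beta\langle\nabla_\theta\log p_\theta\rangle_\beta\big)\Big].\tag{1}$$

Throughout, $S\ge4$ and $L:=\log S>1$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 3 From Evidence Gains to Riemann-Sum Rewards

Following [3], a schedule is rewarded by the increase it produces in $\mathcal L(\theta)=\mathbb E_x\log p_\theta(x)$, where $x$ is drawn from the data. For one gradient step of size $\eta$, the expected increase per unit step is
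$$\eta^{-1}\,\mathbb E\big[\mathcal L(\theta+\eta\hat g(\boldsymbol\beta))-\mathcal L(\theta)\big].\tag{2}$$
We call its linearization $f(\boldsymbol\beta)=\nabla\mathcal L^\top\mathbb E\,\hat g(\boldsymbol\beta)$ the *first-order reward*. By Eq. (1),
$$f(\boldsymbol\beta)=I_{\boldsymbol\beta}[h],\qquad h(\beta)=\mathbb E\,\partial_\beta\big(\beta\langle a\rangle_\beta\big),\qquad a_\ell=\nabla\mathcal L^\top\nabla_\theta\log p_\theta(x,z_\ell).\tag{3}$$
Thus one function of one variable, the *reward integrand* $h$, determines the reward of every schedule.

**Reward class.** Let $G=\max_\ell|a_\ell|$ and $\Delta=\max_\ell U_\ell-\min_\ell U_\ell$. The class $\mathcal F_S(B)$ consists of the rewards (3), over all models, inference networks and data distributions, for which
$$\sup_{\boldsymbol\beta}|f(\boldsymbol\beta)|\le1\qquad\text{and}\qquad\mathbb E[(1+\Delta)G]\le B.$$
We make no smoothness assumption in $\beta$.

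**Domains.** The *full* domain consists of all schedules with $d$ points. The *boxed* domain, used in the experiments of [3], also requires $\beta_j\in[0.05,0.95]$ for $1\le j<d$. We write $d=\infty$ when schedules of every finite length are allowed. Define
$$K(N):=\begin{cases}\log S\,\log^2N&\text{on the full domain,}\\ \log S\,\log N&\text{on the boxed domain.}\end{cases}$$

**Regret.** In round $t$ the learner chooses $\boldsymbol\beta_t$ in its domain $\mathcal D$. It observes only $y_t=f_t(\boldsymbol\beta_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,1)$. The function $f_t$ may depend on all earlier rounds. As in [3], the regret is
$$R_T:=\sum_{t=1}^T\Big(\sup_{\mathcal D}f_t-f_t(\boldsymbol\beta_t)\Big).$$
We measure drift by a variation budget [12], requiring $\sum_t\sup_{\mathcal D}|f_{t+1}-f_t|\le V$. Let $R^*(T,V)$ be the minimax value of $\mathbb ER_T$ over such sequences in $\mathcal F_S(B)$, for a learner that knows $S$, $B$, $T$ and $V$.

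## 4 Minimizing Regret with a Low-Rank Surrogate

We first show in §4.1 that the whole reward class lies close to one low-dimensional linear space. We use this space as a surrogate in §4.2, and compare the resulting regret with our lower bounds in §4.3.

### 4.1 Smoothness from Self-Normalization

A region in which a partition function has no zeros yields good polynomial approximations, a principle used extensively by Barvinok [13]. Here such a region exists for all log weights, because a distribution on $S$ points has entropy at most $L$.

**Lemma 1.** *Let $a,U\in\mathbb R^S$ and $G=\max_\ell|a_\ell|$. On the sector $\{s+iy:s>0,\ |y|\le s/(2L)\}$, the function $\langle a\rangle_\beta$ is holomorphic and bounded by $2G$. For real $\beta\ge0$,*
$$\big|\partial_\beta(\beta\langle a\rangle_\beta)\big|\le G+L\,(\max_\ell a_\ell-\min_\ell a_\ell).$$

*Proof.* Shift $U$ so that $\max_\ell U_\ell=0$, and let $\pi_\ell=e^{sU_\ell}/Z$ with $Z=\sum_\ell e^{sU_\ell}\ge1$. Then $s|U_\ell|\le-\log\pi_\ell$, so $s\sum_\ell\pi_\ell|U_\ell|\le L$. On the sector,
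$$\Big|\sum_\ell\pi_\ell e^{iyU_\ell}-1\Big|\le|y|\sum_\ell\pi_\ell|U_\ell|\le\tfrac12.$$
The denominator of $\langle a\rangle_{s+iy}$ thus has modulus at least $Z/2$, and the numerator has modulus at most $GZ$. The second claim follows from $s\,|\mathrm{Cov}_s(a,U)|\le s\sum_\ell\pi_\ell|a_\ell-\langle a\rangle_s||U_\ell|$. ∎

The angle of the sector has the right order, since $e^{\beta u}+S-1$ vanishes at $\beta=(\log(S-1)+i\pi)/u$. Taylor expansion on a geometric grid now gives the surrogate (Appendix A).

**Lemma 2.** *Let $N\ge3$ and $1\le B,L\le N^2$. There is a feature map $\Phi:\mathcal D\to[-1,1]^k$ with $k\le CK(N)$ such that every $f\in\mathcal F_S(B)$ satisfies*
$$\sup_{\mathcal D}|f-\vartheta^\top\Phi|\le1/N$$
*for some $\vartheta$ in a fixed bounded set. For finite $d$, the domain splits into at most $k^d$ pieces, on each of which $\Phi$ is a polynomial of degree at most $k$.*

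The features do not depend on the model, and their number does not depend on $d$. In GP terms, the kernel $\Phi(\boldsymbol\beta)^\top\Phi(\boldsymbol\beta')$ has information gain at most $\frac k2\log(1+N)=O(\log S\log^3N)$ after $N$ rounds, for every $d$.

### 4.2 Elimination with Restarts

Our algorithm combines known components: phased elimination with approximate features [14], restarts [12], random sampling within a phase to tolerate drift [8, 9], and horizon-dependent confidence levels [15].

To cover finite step sizes, we allow each $f_t$ to lie within a known sup-norm distance $\varrho$ of $\mathcal F_S(B)$. Put $\zeta=\varrho+1/N$. Since the features and coefficients are bounded, we can fix a finite set $\mathcal A_1\subset\mathcal D$ with $\max_{\mathcal A_1}f_t\ge\sup_{\mathcal D}f_t-3\zeta$ for all such rewards. Let $D=C\min(d\log k,k)$, with $C$ sufficiently large.

> **Algorithm 1: Low-rank elimination for the TVO**
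>
> Every $N$ rounds, discard all data and restart from phase $i=1$. In phase $i$:
>
> 1. Choose a distribution $\nu$ on $\mathcal A_i$ such that $\Sigma=\mathbb E_\nu\Phi\Phi^\top$ has range $\operatorname{span}\Phi(\mathcal A_i)$ and $\Phi^\top\Sigma^+\Phi\le k$ on $\mathcal A_i$.
> 2. Play $n_i=2^{i-1}\lceil\sqrt{kDN}\rceil$ independent draws from $\nu$.
> 3. Set $\hat f_i(\boldsymbol\beta)=n_i^{-1}\sum_t\Phi(\boldsymbol\beta)^\top\Sigma^+\Phi(\boldsymbol\beta_t)\,y_t$, summing over the phase.
> 4. Set $D_i=D+\log(N/n_i)$ and $\tau_i=4\sqrt k\,\zeta+16\sqrt{kD_i/n_i}$.
> 5. Keep $\mathcal A_{i+1}=\{\boldsymbol\beta\in\mathcal A_i:\hat f_i(\boldsymbol\beta)\ge\max_{\mathcal A_i}\hat f_i-\tau_i\}$.

Here $\Sigma^+$ is the pseudoinverse. The distribution in step 1 exists by the Kiefer–Wolfowitz theorem [16]. We prove the following guarantee in Appendix B.

**Proposition 1.** *Let $3\le N\le T$, $1\le B,L\le N^2$ and $K=K(N)$. Suppose that $|f_t|\le1$, that each $f_t$ is within $\varrho$ of $\mathcal F_S(B)$, and that the variation is at most $V$. Then Algorithm 1 satisfies*
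$$\mathbb ER_T\le C\Big(T\sqrt{K\min(d\log K,K)/N}+NV+\varrho\sqrt K\,T\Big).$$

### 4.3 Minimax Analysis

We now state the main results, which are proved in Appendix E. In both theorems $S\ge4$, $2\le d\le\infty$, and $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $T\ge(\log S)^{C_0}$, $1\le B\le T$ and $K=K(T)$. On either domain,*
$$c\sqrt{K\min(d,K)\,T}\ \le\ R^*(T,0)\ \le\ C\sqrt{K\min(d\log K,K)\,T}.$$
*In particular, for $K\le d\le\infty$, the minimax regret is $\Theta(\sqrt T\log S\log^2T)$ on the full domain and $\Theta(\sqrt T\log S\log T)$ on the boxed domain.*

The case $d=\infty$ gives the statistical cost of choosing the number of points adaptively. The theorem also shows that the finite sample size matters. If $\log S$ is a small power of $T$, the regret exceeds $\sqrt T$ by a power of $T$, already for $d=2$.

**Theorem 2.** *Let $V\ge1$, $T/V\ge(\log S)^{C_0}$, $1\le B\le T/V$ and $K=K(T/V)$. On the boxed domain,*
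$$c\big(K\min(d,K)\,VT^2\big)^{1/3}\ \le\ R^*(T,V)\ \le\ C\big(K\min(d\log K,K)\,VT^2\big)^{1/3}.$$
*On the full domain, the upper bound holds as written, and the lower bound holds with the boxed value of $K$.*

The results carry over to small finite steps as follows.

**Corollary 1.** *Let each round consist of the update $\theta_{t+1}=\theta_t+\eta\hat g(\boldsymbol\beta_t)$, and let $f_t$ be the exact reward (2) at the current parameters.*

*(a) Fix $S$ and $B$, and let $\eta=T^{-1/2}$. Suppose that $|f_t|\le1$, that $\nabla\mathcal L$ is Lipschitz, that $\hat g$ is bounded, and that $\phi$ moves by $O(\eta)$ per round. Suppose also that the first-order reward lies in $\mathcal F_S(B)$ and is Lipschitz in $(\theta,\phi)$ in the sup norm. If the constants in these assumptions are known and independent of $T$ and $d$, then Algorithm 1 achieves $\mathbb ER_T=O(T^{5/6}\log^2T)$ uniformly in $d$.*

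*(b) Under the conditions of Theorem 1, for all sufficiently small $\eta$, every learner incurs the lower bound of Theorem 1 on some model trained in this way with $\phi$ held fixed.*

## 5 Hard Models

A lower bound for $\mathcal F_S(B)$ must use rewards that come from actual models. The following converse to Lemma 1 supplies them (Appendix C).

**Lemma 3.** *There are absolute constants $c_1,C_2$ with the following property. Let $0<\chi\le1/2$ and $0<M\le(\chi/L)^{C_2}$. Let $H$ be entire and real on $\mathbb R$, with*
$$|H(v+iy)|\le Me^{-|v|}\qquad\text{for }v\in\mathbb R,\ |y|\le c_1/L.$$
*Put $h(\beta)=H(\log\beta)$ and $h(0)=0$. Then there is a model with one binary latent variable, one scalar parameter and finitely many data values whose reward lies in $\mathcal F_S(1)$ and whose reward integrand is within $\chi M$ of $\frac14+h$ on $[0,1]$.*

In these models the inference network rarely proposes $z=1$. When exactly one sample does, its normalized weight is $e^{\beta u}/(e^{\beta u}+S-1)$, where $u$ is its log weight relative to the other samples. For $u>0$ this weight rises over a window of width about $1/L$ in $\log\beta$. Different data values place the window at different locations, and we obtain $h$ by superposition.

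The analyticity constraint leaves room for about $K$ bumps whose heights can be set separately. We group them into about $\min(d,K)$ cells and hide one rewarding bump in each, as in the lower bound for parallel bandit problems [17, 18].

That argument does not apply directly, because the learner controls the weights of the Riemann sum. By following a point with a long step, it can amplify the signal from that point by a large factor. We therefore add an increasing staircase, which makes it costly to step over a cell boundary. A smooth staircase would itself reward extra points on its slopes, so we also subtract an analytic penalty that vanishes on a prescribed grid. This gives the following result (Appendix D).

**Proposition 2.** *Let $N\ge L^{C}$ with $C$ sufficiently large. Put $K=K(N)$ and $\Gamma=\sqrt{K\min(d,K)/N}$. There is a finite family in $\mathcal F_S(1)$, produced by Lemma 3, such that every learner has expected regret at least $c\,\Gamma N$ over $N$ rounds against a uniformly random member. For the boxed value of $K$, this bound holds on both domains, and any two members differ by $O(\Gamma)$ uniformly over all schedules.*

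## 6 Conclusion

We have bounded the minimax regret of TVO schedule selection for first-order rewards. Without drift, the bounds match up to constants for large or freely chosen $d$, and up to a factor $O(\sqrt{\log\log(ST)})$ for every $d\ge2$.

The results have several limits. The constants are not optimized, we have run no experiments, and we do not claim that Algorithm 1 is computationally efficient. The lower bounds concern learners that see only the noisy reward, as in [3]. The drifting sequences behind the lower bound of Theorem 2 are not claimed to arise from gradient training. Finally, regret compares schedules along the realized training path, so it need not bound the final evidence of a different path. Removing the factor $\sqrt{\log K}$ for small $d$ remains open.

## 7 Broader Impact

This work is theoretical. It may inform how much computation is spent on tuning variational objectives, and we see no risks specific to it.

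## References

[1] V. Masrani, T. A. Le, F. Wood. The thermodynamic variational objective. NeurIPS, 2019.

[2] R. Brekelmans, V. Masrani, F. Wood, G. Ver Steeg, A. Galstyan. All in the exponential family: Bregman duality in thermodynamic variational inference. ICML, 2020.

[3] V. Nguyen, V. Masrani, R. Brekelmans, M. A. Osborne, F. Wood. Gaussian process bandit optimization of the thermodynamic variational objective. NeurIPS, 2020.

[4] I. Bogunovic, J. Scarlett, V. Cevher. Time-varying Gaussian process bandit optimization. AISTATS, 2016.

[5] H. Imamura, N. Charoenphakdee, F. Futami, I. Sato, J. Honda, M. Sugiyama. Time-varying Gaussian process bandit optimization with non-constant evaluation time. arXiv:2003.04691, 2020.

[6] M. Mandl, H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

[7] A. Bardou, P. Thiran. Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012, 2025.

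[8] K. Hong, Y. Li, A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS, 2023.

[9] S. Iwazaki, S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. AISTATS, 2025.

[10] X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. arXiv:2410.16692, 2024.

[11] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[12] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

[13] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[14] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[15] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

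[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[18] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[19] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

---

Auxiliary notation is local to each appendix.

## A Proof of Lemma 2

Let $0<b\le1$. The disc $|\beta-b|\le b/(4L)$ lies in the sector of Lemma 1, so $|\beta\langle a\rangle_\beta|\le\frac52bG$ there. By Cauchy's estimate, the derivative is at most $20LG$ on the disc of radius $b/(8L)$. Taking expectations, $h$ is holomorphic on this smaller disc and bounded by $20LB$.

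The first $r$ terms of the Taylor series of $h$ at $b$ therefore have error at most $40LB\,2^{-r}$ for $|\beta-b|\le b/(16L)$. This is at most $1/N$ for $r=\lceil\log_2(40LBN)\rceil=O(\log N)$.

Near zero we use $|\mathrm{Cov}_\beta(a,U)|\le G\Delta$, which gives
$$|h(\beta)-h(0)|\le\mathbb E\big|\langle a\rangle_\beta-\langle a\rangle_0+\beta\,\mathrm{Cov}_\beta(a,U)\big|\le2B\beta.$$

Put $b_i=(1-1/(16L))^i$. On the full domain, let $i_0=O(L\log N)$ be the first index with $b_{i_0}<1/(2BN)$. On the boxed domain, let $i_0=O(L)$ be the first index with $b_{i_0}<0.05$. Let $e(\beta)$ be the vector with entries
$$\mathbf 1\{\beta\le b_{i_0}\}\qquad\text{and}\qquad(\beta-b_i)^l\,\mathbf 1\{b_{i+1}<\beta\le b_i\}\quad(0\le i<i_0,\ 0\le l<r).$$
Its length is $k=1+i_0r\le CK(N)$.

Let $\vartheta$ consist of $h(0)$ and the Taylor coefficients, which are bounded uniformly over the class. Then $|h-\vartheta^\top e|\le1/N$ at every admissible schedule point. The Riemann weights are nonnegative and sum to one, so $\Phi(\boldsymbol\beta)=I_{\boldsymbol\beta}[e]$ has the required accuracy. Once we specify the interval containing each $\beta_j$, the map $\Phi$ is a polynomial of degree at most $r\le k$. There are at most $k^d$ such specifications. ∎

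## B Proof of Proposition 1

We bound the regret in one block of at most $N$ rounds, whose variation we denote by $V'$.

**A small test set.** Fix a completed phase $i$ and condition on its past. Put $w(\boldsymbol\beta)=(\Sigma^+)^{1/2}\Phi(\boldsymbol\beta)$, so that $\|w\|_2\le\sqrt k$ on $\mathcal A_i$. We claim there is a set $\mathcal W$ of vectors of norm at most $\sqrt k$, with $2|\mathcal W|\le e^D$, such that
$$\max_{\mathcal A_i}|w(\boldsymbol\beta)^\top Z|\le2\max_{w\in\mathcal W}|w^\top Z|\qquad\text{for all }Z\in\mathbb R^k.\tag{4}$$
A $\frac12$-net of the unit sphere, scaled by $\sqrt k$, satisfies (4) with at most $5^k$ points.

For $d\le k$ there is a second choice. Warren's bound, in the form given in [19], states that $m\ge p$ real polynomials of degree at most $r$ in $p$ variables take at most $(8erm/p)^p$ sign patterns in $\{-,0,+\}^m$. On each piece from Lemma 2, compare every coordinate of $w$ with every multiple of $1/k$ in $[-\sqrt k,\sqrt k]$. This uses at most $3k^3$ polynomials, so $\mathcal A_i$ splits into $k^{O(d)}$ classes according to piece and sign pattern. Within a class, the vectors $w$ are at $\ell_1$ distance at most one. One representative from each class, together with the standard basis, therefore satisfies (4). Taking the smaller of the two sets proves the claim.

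**Estimation error.** Write $n=n_i$ and $w_t=w(\boldsymbol\beta_t)$. Let $\bar f_i$ be the average of $f_t$ over the phase, and put
$$Z=\frac1n\sum_t\big(w_ty_t-\mathbb E_{t-1}[w_ty_t]\big),\qquad Y=\max_{w\in\mathcal W}|w^\top Z|,$$
where $\mathbb E_{t-1}$ conditions on the past and on $f_t$.

The matrix $\mathbb E_{t-1}w_tw_t^\top$ is the projection onto the range of $\Sigma$. Since $f_t$ is within $\zeta$ of a linear function of $\Phi$, Cauchy–Schwarz shows that $w(\boldsymbol\beta)^\top\mathbb E_{t-1}[w_ty_t]$ is within $(\sqrt k+1)\zeta$ of $f_t(\boldsymbol\beta)$ on $\mathcal A_i$. Hence
$$e_i:=\max_{\mathcal A_i}|\hat f_i-\bar f_i|\le2\sqrt k\,\zeta+2Y.$$

For $w\in\mathcal W$, the variable $X=w^\top w_t$ satisfies $|X|\le k$ and $\mathbb E_{t-1}X^2\le k$. Let $|s|\le1/k$. Integrating out the noise and using $e^u\le1+u+u^2$ for $|u|\le3/2$, we obtain
$$\mathbb E_{t-1}e^{sXy_t}=\mathbb E_{t-1}e^{sXf_t(\boldsymbol\beta_t)+s^2X^2/2}\le\exp\big(s\,\mathbb E_{t-1}[Xy_t]+3s^2k\big).$$
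It follows that $\Pr(Y\ge y)\le\exp(D+3ns^2k-sny)$ for $0<s\le1/k$.

We take $s=\sqrt{D_i/(kn)}$. To see that $s\le1/k$, put $\rho=\sqrt{N/(kD)}$, which is at least one because a phase was completed. Then $N/n\le\rho$, so $kD_i\le kD(1+\log\rho)\le kD\rho\le n$.

Integrating the tail bound from $y_0=4\sqrt{kD_i/n}$ gives $\mathbb E(Y-y_0)_+\le e^{D-D_i}/(sn)\le\sqrt{kn}/N$. Thus
$$\xi_i:=(2e_i-\tau_i)_+\qquad\text{satisfies}\qquad\mathbb E\xi_i\le4\sqrt{kn_i}/N.\tag{5}$$

**Effect of elimination.** Every $\boldsymbol\beta\in\mathcal A_{i+1}$ satisfies $\bar f_i(\boldsymbol\beta)\ge\max_{\mathcal A_i}\bar f_i-2\tau_i-\xi_i$. Moreover,
$$\max_{\mathcal A_{i+1}}\bar f_i\ge\max_{\mathcal A_i}\bar f_i-\xi_i.$$
Indeed, if a maximizer of $\bar f_i$ is eliminated, then the maximizer of $\hat f_i$ has true value at least $\max_{\mathcal A_i}\bar f_i+\tau_i-2e_i$.

The functional $\Lambda_i(f)=\max_{\mathcal A_1}f-\max_{\mathcal A_i}f$ is 2-Lipschitz in the sup norm. Let $t_i$ be the first round of phase $i$, and let $v_i$ be the variation between rounds $t_i$ and $t_{i+1}$. Both $f_{t_i}$ and $f_{t_{i+1}}$ are within $v_i$ of $\bar f_i$, so
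$$\Lambda_{i+1}(f_{t_{i+1}})\le\Lambda_i(f_{t_i})+\xi_i+4v_i.$$
Consequently $\Lambda_i(\bar f_i)\le4V'+\sum_{l<i}\xi_l$. In every round $t$ of phase $i+1$ we then have
$$\sup_{\mathcal D}f_t-f_t(\boldsymbol\beta_t)\le3\zeta+6V'+2\tau_i+\sum_{l\le i}\xi_l.$$

The first phase costs at most $2n_1$. The completed phase lengths double and sum to at most $N$, so $\sum_i\sqrt{n_iD_i}=O(\sqrt{ND})$. Using (5), the expected regret in the block is $O(\sqrt{kDN}+\sqrt k\,\zeta N+N\,\mathbb EV')$. Summing over at most $2T/N$ blocks proves the proposition. ∎

## C Proof of Lemma 3

Define
$$\kappa(b)=\frac{d}{db}\,\frac{b\,e^b}{e^b+S-1}.$$
If $U_\ell=uz_\ell$ and exactly one of $z_1,\dots,z_S\in\{0,1\}$ equals one, then $\partial_\beta(\beta\langle z\rangle_\beta)=\kappa(\beta u)$. By Lemma 1, $|\partial_\beta(\beta\langle z\rangle_\beta)|\le2L$ for every binary sample, and in particular $|\kappa|\le2L$. We write $h$ as a mixture of the functions $\kappa(\beta u)$ by Mellin deconvolution, and then build the model.

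**A lower bound on a Mellin transform.** Let $\varpi(t)=1/(4\cosh^2(t/2))$ be the logistic density, and let $S_0$ be a large absolute constant. Put $s=\log(S-1)$ if $S>S_0$, and $s=-\log(S-1)$ otherwise. The function
$$\mathcal M(w)=\int_0^\infty b^w\,\varpi(b-s)\,db$$
is holomorphic for $\operatorname{Re}w>-1$. We claim that
$$|\mathcal M(\alpha+i\xi)|\ge cL^{-1/2}e^{-c_2|\xi|/L}\qquad\text{for }|\alpha|\le\tfrac12.\tag{6}$$
Write $w=\alpha+i\xi$. By conjugation we may assume $\xi\ge0$.

*Case $S\le S_0$.* With $\rho=1/(S-1)\le1/3$, expanding $\varpi$ in powers of $\rho e^{-b}$ gives
$$\mathcal M(w)=\Gamma(1+w)\sum_{l\ge1}(-1)^{l-1}\rho^l\,l^{-w}.$$
Since $\sqrt l\le(l+2)/(2\sqrt2)$, we have $\sum_{l\ge2}3^{1-l}\sqrt l<4/5$. The series thus has modulus at least $\rho/5$. Stirling's formula gives $|\Gamma(1+w)|\ge ce^{-\pi\xi/2}$, and (6) follows because $S$ is bounded.

*Case $S>S_0$ and $\xi\le s$.* As $s\to\infty$, uniformly in $\alpha$ and $\xi$,
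$$s^{-w}\mathcal M(w)=\int_{-s}^\infty(1+t/s)^w\varpi(t)\,dt=\int_{\mathbb R}e^{it\xi/s}\varpi(t)\,dt+o(1).$$
Indeed, the range $t<-s/2$ contributes $O(se^{-s/2})$. On the remaining range $(1+t/s)^\alpha\le2+|t|$, and the difference of the integrands tends to zero uniformly on compact sets. The last integral equals $(\pi\xi/s)/\sinh(\pi\xi/s)\ge\pi/\sinh\pi$, which gives (6).

*Case $S>S_0$ and $\xi>s$.* Rotate the contour to the ray through $s+2\pi i$. The arcs at zero and infinity contribute nothing, and the only pole crossed is $b_0=s+i\pi$. Near it, $\varpi(b-s)=-(b-b_0)^{-2}+O(1)$. Its contribution has modulus
$$2\pi|w||b_0|^{\alpha-1}e^{-\xi\arg b_0}\ge(2\pi-o(1))\,s^\alpha e^{-\xi\arg b_0}.$$
On the ray, write $b=(s+2\pi i)(1+t/s)$ with $t>-s$. By periodicity, $\varpi(b-s)=\varpi(t+2\pi it/s)$, which is $O(e^{-|t|})$ and tends to $\varpi(t)$. As in the previous case, the integral along the ray has modulus at most $(1+o(1))\,s^\alpha e^{-\xi\arg(s+2\pi i)}$. The pole therefore dominates, and $|\mathcal M(w)|\ge4s^\alpha e^{-\pi\xi/s}$. This completes the proof of (6). We set $c_1=c_2+1$.

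**Deconvolution.** Let $\Psi(b)=\frac d{db}\big[b/(1+e^{b-s})\big]$. Then $\Psi(b)=1-\kappa(b)$ if $s>0$, and $\Psi(b)=\kappa(-b)$ if $s<0$. Two integrations by parts give
$$\int_0^\infty b^{w-1}\Psi(b)\,db=\frac{1-w}{w}\,\mathcal M(w)\qquad(\operatorname{Re}w>0).$$

The Mellin transform $\tilde h(w)=\int_{\mathbb R}e^{wv}H(v)\,dv$ is holomorphic for $|\alpha|<1$. Shifting the line of integration by $\pm ic_1/L$ shows that $|\tilde h(w)|\le4Me^{-c_1|\xi|/L}$ for $|\alpha|\le\frac12$. For $u>0$ define the real function
$$\mu(u)=\frac1{2\pi i}\int_{\operatorname{Re}w=\alpha}u^w\,\frac{w\,\tilde h(w)}{(1-w)\mathcal M(w)}\,dw.$$
By (6), the fraction is holomorphic and $O(ML^{1/2}e^{-|\xi|/L})$ on $|\alpha|\le\frac12$. The integral is thus independent of $\alpha$ in that range, and taking $\alpha=\pm\frac12$ gives
$$|\mu(u)|\le CML^{3/2}\min(u^{1/2},u^{-1/2}).\tag{7}$$

Fubini's theorem at $\alpha=\frac12$ and Mellin inversion yield $\int_0^\infty\Psi(\beta u)\mu(u)\,du/u=h(\beta)$ for $\beta>0$. By dominated convergence this also holds at $\beta=0$. Since $\Psi(0)>0$, it follows that $\int\mu(u)\,du/u=0$. Hence $h(\beta)$ is the integral against $\mu(u)\,du/u$ of $-\kappa(\beta u)$ if $s>0$, and of $\kappa(-\beta u)$ if $s<0$.

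We truncate this integral at $u_*=(L/\chi)^{C_3}$, using (7) and $|\kappa|\le2L$, and discretize it by uniform continuity. For large $C_3$ this gives finitely many points $u_x\in[-u_*,u_*]$, indexed by $x\ge1$, and nonzero real weights $\nu_x$ with
$$\|\nu\|:=\sum_x|\nu_x|\le CML^{3/2},\qquad\sup_{\beta\in[0,1]}\Big|h(\beta)-\sum_x\nu_x\kappa(\beta u_x)\Big|\le\frac{\chi M}3.\tag{8}$$

**The model.** Choose $r=(\chi/L)^{C_4}$, with $C_4$ so large that $ru_*\le\frac12$ and $2Lr\|\nu\|\le\chi M/3$. For $x\ge1$ let $q(1|x)=r/S$. Exactly one sample equals one with probability $r_1\ge r/2$, and at least two do with probability at most $r^2/2$. Give $x$ the data probability and coefficient
$$P(x)=\frac{|\nu_x|}{2\|\nu\|},\qquad s_x=\frac{4\,\mathrm{sign}(\nu_x)\|\nu\|}{r_1}.$$
If $C_2$ is large, then $|s_x|\le\frac14$ and $M\le\frac14$.

Add a data value $x=0$ with $P(0)=\frac12$, $q(1|0)=r'$ and $u_0=\log((1-r')/r')$. The values $r'$ and $s_0$ are chosen below. For $|\theta|\le1$ define
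$$p_\theta(x,z)=\delta_0\,q(z|x)\exp\big\{u_xz+\theta(\tfrac12+s_xz)\big\}.$$
Here $\delta_0>0$ is small, and the remaining mass is assigned to a symbol that never occurs in the data. We work at $\theta=0$.

We have $p_0(z=1|x=0)=\frac12$. Setting $s_0=-4\sum_{x\ge1}P(x)s_x\,p_0(z=1|x)$ therefore gives $\mathcal L'(0)=\frac12$ and $|s_0|\le\frac12$. Thus $a_\ell=\frac14+\frac12s_xz_\ell$, and the reward integrand is
$$\frac14+\sum_{x\ge0}P(x)\frac{s_x}2\,\mathbb E\big[\partial_\beta(\beta\langle z\rangle_\beta)\mid x\big].$$

For $x\ge1$, samples with no ones contribute zero, and samples with exactly one contribute $\sum_x\nu_x\kappa(\beta u_x)$. The other samples contribute at most $(\|\nu\|/r_1)(r^2/2)(2L)\le\chi M/3$ in absolute value. The term $x=0$ is at most $LSr'$ in absolute value.

Choose $r'<\frac12$ so small that $LSr'\le\chi M/3$ and $Sr'u_0\le\frac12$. By (8), the integrand is within $\chi M$ of $\frac14+h$, and in particular $|f|\le1$. Finally $G\le\frac12$, so $\mathbb E[(1+\Delta)G]\le\frac12(1+ru_*+Sr'u_0)\le1$. ∎

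## D Proof of Proposition 2

**Parameters.** Let $Q=N^{c_0}$, where the small constant $c_0\le1/4$ is fixed at the end of the proof. Put $\Omega=L\log Q$. If the exponent in the condition $N\ge L^C$ is large enough, then $Q$ exceeds any prescribed constant and $24\le\Omega\le\Omega\log Q\le Q$.

Put $J_0=\Omega\log Q$ for the full value of $K$, and $J_0=\Omega$ for the boxed value. In both cases $J_0=\Theta(K)$. Set
$$m=\lfloor\min(d/2,J_0/24)\rfloor,\quad n=\lfloor J_0/(2m)\rfloor,\quad J=2mn,\quad\varepsilon=\tfrac1{20}\sqrt{n/N},\quad\delta=\tfrac14Q^{-7}.$$
Then $m\ge1$, $n\ge12$, $J_0/2\le J\le J_0$, and $\varepsilon m=\Theta(\Gamma)$.

**Grid and cells.** The grid points are $\gamma_i=\frac12e^{(i-J)/\Omega}$ for $0\le i\le J$. They lie in $[1/(2Q),1/2]$, and for the boxed value of $K$ they lie in $[1/(2e),1/2]\subset[0.05,0.95]$.

The cell boundaries are $\alpha_0=0$, $\alpha_m=1$, and $\alpha_k=\gamma_{2nk}$ for $0<k<m$. For $0\le k<m$, the candidates in cell $k$ are $E_k=\{2nk+1,\dots,2nk+n\}$. For $i\in E_k$ put $\lambda_i=\alpha_{k+1}-\gamma_i$, and let $\bar\lambda_k=\alpha_{k+1}-\gamma_{2nk}$. The grid gaps are increasing and at least $\gamma_0/\Omega$, so
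$$\lambda_i\ge\bar\lambda_k/2\ge n\gamma_0/\Omega\ge Q^{-2}.\tag{9}$$
Define the staircase $\sigma(b)=\#\{0<k<m:\alpha_k\le b\}$ and let $I^\circ=\int_0^1\sigma(b)\,db$.

**The integrands.** Write $v_i=\log(\beta/\gamma_i)$ and $\operatorname{sinc}t=(\sin t)/t$. Define
$$\psi_i(\beta)=\operatorname{sinc}^2(\pi\Omega v_i)\,e^{-v_i^2},\qquad P(\beta)=\delta^{-2}\sum_{i=0}^J\sin^2(\pi\Omega v_i)\,e^{-v_i^2},\qquad g=\sum_{i=0}^J\sigma(\gamma_i)\psi_i-mP,$$
all with value zero at $\beta=0$. Then $\psi_i(\gamma_l)=\mathbf 1\{i=l\}$, and $g=\sigma$ on the grid and at zero. Also $\sum_i\psi_i\le1$, because $\sum_{i\in\mathbb Z}\operatorname{sinc}^2(\pi(t-i))=1$.

For $\iota\in E_0\times\dots\times E_{m-1}$ let
$$h_\iota=\varepsilon\Big(Q^7g+\sum_k\psi_{\iota_k}/\lambda_{\iota_k}\Big).$$
We first prove the lower bound for the rewards $I_{\boldsymbol\beta}[h_\iota]$.

**Informative schedules are costly.** Call $\beta>0$ *near* $\gamma_i$ if $\Omega|v_i|\le\delta$, and let $\mathbf 1_i$ be the indicator of this set. These sets are disjoint. Outside the $i$th set, $\psi_i$ is at most the $i$th term of $P$. Since $\sigma\le m-1$, it follows that
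$$\sum_{i\in E_k}\psi_i\le\sum_{i\in E_k}\mathbf 1_i+P,\qquad g\le\sum_i\sigma(\gamma_i)\mathbf 1_i-P.\tag{10}$$

Fix any schedule of any length. For $b\in[0,1)$ let $s(b)$ be the largest schedule point not exceeding $b$, so that $I_{\boldsymbol\beta}[h]=\int_0^1h(s(b))\,db$. Define
$$X=\{b:s(b)\text{ is near some }\gamma_i\text{ with }\sigma(\gamma_i)<\sigma(b)\},\qquad\Xi=|X|+I_{\boldsymbol\beta}[P],$$
where $|X|$ is Lebesgue measure.

If $s(b)$ is near $\gamma_i$, then $\gamma_i\le b+\delta$. Hence $\sum_i\sigma(\gamma_i)\mathbf 1_i(s(b))\le\sigma(b+\delta)-\mathbf 1_X(b)$ for every $b$. Integrating the second inequality in (10) gives
$$I_{\boldsymbol\beta}[g]\le I^\circ+m\delta-\Xi.\tag{11}$$

Put $w_i=I_{\boldsymbol\beta}[\psi_i]/\lambda_i\ge0$ and $W_k=\sum_{i\in E_k}w_i$. If $b\notin X$ and $s(b)$ is near $\gamma_i$ with $i\in E_k$, then $b\in[\gamma_{2nk},\alpha_{k+1})$. By (9), (10) and $\sum_i\psi_i\le1$,
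$$W_k\le\frac2{\bar\lambda_k}(\bar\lambda_k+\Xi)\le2+Q^2\Xi,\qquad\sum_kW_k\le Q^2.\tag{12}$$

The schedule $(\alpha_0,\gamma_{\iota_0},\dots,\alpha_{m-1},\gamma_{\iota_{m-1}})$ has $2m\le d$ points and reward $\varepsilon(Q^7I^\circ+m)$. It belongs to the domain, after repeating a point if necessary. By (11), the regret of any schedule is at least
$$\varepsilon\Big(Q^7\Xi+\tfrac34m-\sum_kw_{\iota_k}\Big).\tag{13}$$

Call a schedule *good* if $\Xi\le Q^{-2}$, and *bad* otherwise. This does not depend on $\iota$. By (12), a good schedule has $W_k\le3$ for all $k$. By (12) and (13), a bad schedule has regret at least $\varepsilon(Q^5-Q^2)$.

**Change of measure.** Let $N_0=\lceil N/Q^4\rceil\le2N/Q^4$. Let $\tau$ be the round in which the $N_0$th bad schedule is played, or $N$ if there is no such round. Let $Y_i$ be the sum of $w_i(\boldsymbol\beta_t)$ over good rounds $t\le\tau$, so that $\sum_{i\in E_k}Y_i\le3N$. On every run,
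$$R_N\ge\varepsilon\Big(\tfrac34mN-\sum_kY_{\iota_k}\Big).\tag{14}$$
Indeed, if $N_0$ bad rounds occur, they alone cost at least $\varepsilon N(Q-1)\ge\varepsilon mN$, and regret is nonnegative in the other rounds. Otherwise $\tau=N$, each bad round costs at least $\varepsilon m$, and (13) applies to the good rounds.

Fix $k$ and all coordinates of $\iota$ other than $\iota_k$. Let $\mathbb P_i$ be the law of the history up to round $\tau$ when $\iota_k=i$. Let $\mathbb P_\varnothing$ be its law when the $k$th bump is removed. The chain rule for the Kullback–Leibler divergence and (12) give
$$\sum_{i\in E_k}D_{\mathrm{KL}}(\mathbb P_\varnothing\|\mathbb P_i)=\frac{\varepsilon^2}2\,\mathbb E_\varnothing\sum_{t\le\tau}\sum_{i\in E_k}w_i(\boldsymbol\beta_t)^2\le\frac{\varepsilon^2}2(9N+Q^4N_0)\le\frac{11}2\varepsilon^2N.$$
Since $0\le Y_i\le3N$, the inequalities of Pinsker and Jensen yield
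$$\frac1n\sum_{i\in E_k}\mathbb E_iY_i\le\frac{3N}n+3N\sqrt{\frac{11\varepsilon^2N}{4n}}\le\frac N2.$$
Averaging (14) over $\iota$, the expected regret is at least $\varepsilon mN/4=m\sqrt{nN}/80$.

**Passing to actual models.** The function $H_\iota(v)=h_\iota(e^v)$ extends to an entire function. For $|y|\le c_1/L$, each factor $\sin$ or $\operatorname{sinc}$ in $H_\iota(v+iy)$ has modulus at most $e^{\pi\Omega|y|}\le Q^{\pi c_1}$. Each Gaussian factor is $O(Qe^{-|v|})$, because $|\log\gamma_i|\le\log(2Q)$. The absolute values of the coefficients sum to $Q^{O(1)}N^{-1/2}$. Thus
$$|H_\iota(v+iy)|\le Me^{-|v|},\qquad M=Q^{C_1}N^{-1/2},$$
where $C_1$ does not depend on $c_0$.

Put $\chi=Q^{-2C_1-1}$. Since $L\le Q=N^{c_0}$, we can now fix $c_0$ so small that $M\le(\chi/L)^{C_2}$. Lemma 3 then gives rewards $f_\iota\in\mathcal F_S(1)$ within $\chi M$ of the ideal rewards $\frac14+I_{\boldsymbol\beta}[h_\iota]$. The common constant $\frac14$ does not affect the argument above.

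Consider, more generally, any rewards that stay within $2\chi M$ of the ideal ones in every round. By Pinsker's inequality, the two laws of the history are within $\chi M\sqrt N$ in total variation. The ideal regret lies in $[0,2MN]$, and on each run it differs from the actual regret by at most $4\chi MN$. The lower bound therefore decreases by at most
$$2\chi M^2N^{3/2}+4\chi MN\le6\sqrt N/Q.\tag{15}$$
For large $Q$, at least $\varepsilon mN/8\ge c\,\Gamma N$ remains.

Finally, for the boxed value of $K$ we have $\Omega\le4mn$ and $\gamma_0\ge1/(2e)$, so (9) gives $\lambda_i\ge1/(8em)$. Hence $|f_\iota-f_{\iota'}|\le8em\varepsilon+2\chi M=O(\Gamma)$ on all schedules. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Apply Proposition 1 with $N=T$ and $V=\varrho=0$, and Proposition 2 with $N=T$. ∎

**Theorem 2.** Put $\Upsilon=T/V\le T$. Let $A=K\min(d\log K,K)$ for the upper bound. For the lower bound, let $A=K\min(d,K)$ with the boxed value of $K$. In either case take $N=\lceil C_5(A\Upsilon^2)^{1/3}\rceil$, with $C_5$ a large constant. If $C_0$ is large enough, then $\Upsilon^{2/3}\le N\le\Upsilon$. Thus $K(N)=\Theta(K)$ and the hypotheses of both propositions hold.

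Proposition 1 gives regret $O(T\sqrt{A/N}+NV)=O((AVT^2)^{1/3})$.

For the lower bound, draw an independent member of the family in Proposition 2 for each of $\lfloor T/N\rfloor$ blocks, and keep the last one for the remaining rounds. The variation is $O((T/N)\sqrt{A/N})$, which is at most $V$ for large $C_5$. Earlier blocks reveal nothing about the current draw, so the expected regret is at least $c\lfloor T/N\rfloor\sqrt{AN}$. This is of order $(AVT^2)^{1/3}$. ∎

**Corollary 1.** For (a), Taylor's theorem shows that the exact reward is within $\varrho=O(\eta)$ of the first-order reward. The parameters move by $O(\eta)$ per round, so $V=O(\eta T)=O(\sqrt T)$. Apply Proposition 1 with $N=\lceil T^{1/3}\rceil$.

For (b), use the finitely many models of Proposition 2 with $N=T$, started at $\theta=0$. Each has a finite sample space, and the integrand in Eq. (1) is continuous in $(\theta,\beta)$. Hence $|\theta_t|=O(\eta T)$, and $f_t\to f_\iota$ as $\eta\to0$, uniformly over rounds, schedules and runs. For small $\eta$, all the rewards are within $2\chi M$ of the ideal ones. Condition on the data and importance samples, whose law does not depend on the learner because $\phi$ is fixed. The estimate (15) then applies and gives the lower bound. ∎
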